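# GENERALIZED SEMI-INFINITE MIN-MAX PROBLEMS WITHOUT COMPACTNESS: AUGMENTED LAGRANGIANS, IMPOSSIBILITY THEOREMS AND OPTIMALITY CONDITIONS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine which generalized semi-infinite min-max problems, with continuous data and a possibly unbounded index set, can be transformed into ordinary ones. A transformation may add finitely many variables, and the infimum over them must return the original objective function. One exists if and only if this function is of Baire class one, and then an augmented Lagrangian with an index-dependent penalty parameter provides it. Transformation is impossible on a nonempty open set of smooth problems. For an explicit family with one real parameter, no transformation depending Borel measurably on the parameter preserves even the optimal value. Nevertheless, for continuously differentiable data, every local minimizer with finite value satisfies a sequential Karush–Kuhn–Tucker condition, without compactness or constraint qualifications. If the data are also semialgebraic, this condition holds at only finitely many objective values.

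AMS Mathematics Subject Classification: 90C34; 90C46; 26A21; 03E15.

*Key words and phrases:* Generalized semi-infinite min-max programming, noncompact index sets, augmented Lagrangian functions, Baire class one, first-order optimality conditions.

## 1. Introduction

Let $\phi:R^n\times R^m\to R$, $f:R^n\times R^m\to R^{r_1}$ and $g:R^m\to R^{r_2}$. The generalized semi-infinite min-max problem with these data is

$$(P)\qquad \min_{x\in R^n}\psi(x),\qquad \psi(x)=\sup_{y\in Z(x)}\phi(x,y),\tag{1}$$

where

$$Z(x)=\{y\in Y\mid f(x,y)\le 0\},\qquad Y=\{y\in R^m\mid g(y)\le 0\}.$$

Inequalities between vectors are componentwise.

The difficulty of (P) is that $Z(x)$ moves with $x$. A standard plan is to trade this dependence for extra design variables, and so to reach an *ordinary problem*

$$(Q)\qquad \min_{(x,w)\in R^n\times W}\Psi(x,w),\qquad \Psi(x,w)=\sup_{s\in S}\Phi(x,w,s).\tag{2}$$

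Here $W$ is a nonempty $\sigma$-compact subset of a Euclidean space, $S$ is any nonempty set, and each $\Phi(\cdot,\cdot,s)$ is continuous. We say that (Q) *represents* (P) if

$$\psi(x)=\inf_{w\in W}\Psi(x,w)\quad\text{for all }x\in R^n.\tag{3}$$

The representation is *exact at $x$* if this infimum is attained.

For compact $Y$, the plan is carried out in [17] with a nondifferentiable penalty function, and in [14] with the quadratic augmented Lagrangian of [16]. Zhang, Liu and Wang [21] admit the wider class of Lagrangians from [19]. They also admit a noncompact $Y$, as is needed when the index is a time or a frequency. They characterize the points at which their Lagrangian is exact, and they give a sufficient condition with three parts:

- second-order conditions with a common multiplier;
- an upper bound for $\phi(x,\cdot)$ on $Y$;
- boundedness of the set of nearly feasible, nearly optimal indices.

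Later work ties exactness to global saddle points and well-posedness ([5], [6]), or assumes a strongly concave inner problem [7]. In [20] a related coupling is removed by a multiplier that is an arbitrary function of the index, hence by infinitely many variables. Each of these results concerns one construction. They leave open which problems can be transformed at all.

Optimality conditions have a similar gap. The condition in [21] returns to compact $Y$. The Fritz John condition of [8] and its refinements in [18] assume that $Z(\cdot)$ is locally bounded. Noncompact index sets are treated in [11] and [13], but there they do not depend on $x$.

We address both questions for an arbitrary closed $Y$. The results are as follows.

1. For continuous data, some ordinary problem represents (P) if and only if $\psi$ is of Baire class one. In that case the Lagrangian of [21] does so, once its penalty parameter is multiplied by a suitable weight $\rho(y)$ (Theorem 2).
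2. If the data are semialgebraic in $y$ and the augmenting function is semialgebraic, the weight $e^{\|y\|^2}$ always works. Exactness at a point of finite value then follows from the second-order part of the condition in [21] alone (Theorem 3).
3. On a nonempty set of problems that is open in the uniform norm, no ordinary problem satisfies (3), even approximately (Theorem 5). For an explicit one-parameter family with real-analytic data, no Borel measurable transformation preserves the optimal value (Theorem 6).
4. For $C^1$ data, every local minimizer with finite value satisfies a sequential Karush–Kuhn–Tucker condition, whether or not (P) can be represented (Theorem 7). For semialgebraic $C^1$ data, this condition holds at finitely many levels (Theorem 8).

The classical facts used in the first and third results are taken from [9]. That minimization can destroy Borel measurability is familiar from dynamic programming [2]. What we show is that this phenomenon separates generalized from ordinary semi-infinite problems. Our optimality condition combines the approximate complementarity of [1] with the weighted gradients used for asymptotic critical values in [10] and [15].

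Section 2 introduces the weighted Lagrangian and proves the first two results. Section 3 compares the solutions of the two problems and proves the impossibility theorems. Section 4 is devoted to optimality conditions.

## 2. Weighted augmented Lagrangian function

As in [19] and [21], let $\theta:R\to R$ be convex and twice continuously differentiable, with $\theta(0)=\theta'(0)=0$, $\theta''(0)>0$, and $\theta(s)/|s|\to+\infty$ as $|s|\to\infty$. The model case is $\theta(s)=s^2/2$. For $u\in R$, $\alpha\ge0$, $\lambda\in R^{r_1}_+$ and $c>0$, put

$$p(u,\alpha,c)=\min_{s\ge u}\Big\{\alpha s+\frac{\theta(cs)}{c}\Big\},\qquad 
\bar\phi(x,\lambda,c,y)=\phi(x,y)-\sum_{k=1}^{r_1}p(f_k(x,y),\lambda_k,c).$$

A *weight* is a $C^\infty$ function $\rho:R^m\to[1,\infty)$. Each weight defines an ordinary problem

$$(P_\rho)\qquad \min_{x\in R^n,\ \lambda\ge0,\ c>0}\bar\psi_\rho(x,\lambda,c),\qquad 
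\bar\psi_\rho(x,\lambda,c)=\sup_{y\in Y}\bar\phi(x,\lambda,c\rho(y),y).\tag{4}$$

The choice $\rho\equiv1$ gives the problem of [21], which we denote by $(P_1)$.

**Assumption 1.** *The functions $\phi$, $f$, $g$ are continuous, and $Z(x)\neq\emptyset$ for every $x$.*

The value $\psi(x)=+\infty$ is allowed.

The function $p$ is continuous. It is nondecreasing in $c$, because $\theta$ is convex and $\theta(0)=0$. For $u\ge0$ it equals $\alpha u+\theta(cu)/c$, and for $u\le0$ we have

$$c^{-1}\min_{\tau\in R}\{\alpha\tau+\theta(\tau)\}\le p(u,\alpha,c)\le0 .$$

Consequently, for $y\in Y$ and $c\uparrow\infty$,

$$\bar\phi(x,\lambda,c,y)\ \downarrow\ \begin{cases}\phi(x,y),& y\in Z(x),\\ -\infty,& y\notin Z(x).\end{cases}\tag{5}$$

**Theorem 1.** *Under Assumption 1, for every weight $\rho$ and all $x\in R^n$, $\lambda\ge0$, $c>0$,*

$$\psi(x)\le\bar\psi_\rho(x,\lambda,c)\le\bar\psi_1(x,\lambda,c).$$

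*Proof.* By (5), $\bar\phi\ge\phi$ on $Z(x)$, whatever the penalty parameter. This gives the first inequality. The second follows from $\rho\ge1$ and the monotonicity in (5). □

Thus a weight never destroys exactness. To see what it can gain, we need two lemmas. Recall that an $F_\sigma$ set is a countable union of closed sets. In a Euclidean space these are the $\sigma$-compact sets.

**Lemma 1.** *For every ordinary problem (Q) and every $t\in R$, the set $\{x\mid\inf_w\Psi(x,w)<t\}$ is $F_\sigma$. So is the projection to $R^n$ of the set of global minimizers of (Q).*

*Proof.* The function $\Psi$ is lower semicontinuous. Each set $\{\Psi\le t'\}$, $t'\le+\infty$, is therefore closed in the $\sigma$-compact space $R^n\times W$, and its projection is $\sigma$-compact. The first set is the union of these projections over rational $t'<t$. The second is empty or is one such projection. □

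**Lemma 2.** *Let Assumption 1 hold. Let $K\subset R^n$ be compact, $A\subset Y$ closed, $t\in R$ and $\lambda\ge0$. Suppose that $\phi(x,y)<t$ whenever $x\in K$ and $y\in A\cap Z(x)$. Then, for every $\ell\ge0$, the number*

$$\gamma(\ell)=\inf\{c\ge1\mid \bar\phi(x,\lambda,c,y)<t\ \text{ for all }x\in K,\ y\in A,\ \|y\|\le\ell\}$$

*is finite.*

*Proof.* The open sets $\{(x,y)\mid\bar\phi(x,\lambda,c,y)<t\}$ increase with $c$. By (5), they cover the compact set $K\times\{y\in A\mid\|y\|\le\ell\}$. Hence one of them contains it. □

**Condition (C).** *The function $\psi$ is of Baire class one, that is, a pointwise limit of a sequence of continuous functions.*

By the Lebesgue–Hausdorff theorem [9, Theorem 24.10], applied to $\arctan\psi$, Condition (C) holds if and only if $\{\psi<t\}$ and $\{\psi>t\}$ are $F_\sigma$ for all real $t$.

**Theorem 2.** *Under Assumption 1, the following are equivalent.*

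*(i) Some ordinary problem represents (P).*

*(ii) Condition (C) holds.*

*(iii) There is a weight $\rho$ such that $(P_\rho)$ represents (P).*

*Proof.* (i)⇒(ii). The set $\{\psi<t\}$ is $F_\sigma$ by Lemma 1. The set $\{\psi>t\}$ is the projection of

$$\{(x,y)\mid y\in Y,\ f(x,y)\le0,\ \phi(x,y)>t\},$$

which is $\sigma$-compact.

(ii)⇒(iii). For each rational $t$, write $\{\psi<t\}$ as a countable union of compact sets. This yields pairs $(K_i,t_i)$, $i\ge1$, with two properties:

- $\psi<t_i$ on $K_i$;
- if $t$ is rational and $\psi(x)<t$, then $x\in K_i$ and $t_i=t$ for some $i$.

Let $\gamma_i$ be the function of Lemma 2 for $K=K_i$, $A=Y$, $t=t_i$ and $\lambda=0$. Choose a weight such that, for every integer $\ell\ge1$,

$$\rho(y)>\max_{i\le\ell}\gamma_i(\ell)\quad\text{whenever }\ell-1\le\|y\|\le\ell .$$

This is possible because only finitely many finite lower bounds are imposed on each bounded set.

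Let $x\in K_i$ and $c>\gamma_i(i)$, so that $c>1$. If $\|y\|\le i$, then $c\rho(y)>\gamma_i(i)$. If $\|y\|>i$ and $\ell=\lceil\|y\|\rceil$, then $c\rho(y)>\gamma_i(\ell)$. In both cases $\bar\phi(x,0,c\rho(y),y)<t_i$ for $y\in Y$. Hence $\bar\psi_\rho(x,0,c)\le t_i$.

The second property of the pairs now gives $\inf_c\bar\psi_\rho(x,0,c)\le\psi(x)$ for every $x$. Theorem 1 gives the reverse inequality.

(iii)⇒(i). The problem $(P_\rho)$ is ordinary. □

Condition (C) holds when $\psi$ is upper semicontinuous, as it is for compact $Y$. It also holds when $\psi$ is lower semicontinuous, as it is if $\{y\in Y\mid f(x,y)<0\}$ is dense in $Z(x)$ for every $x$.

Theorem 2 does not give a formula for $\rho$, and it does not assert exactness. For semialgebraic data we obtain both. Let $\hat Y(x)$ be the set of maximizers of $\phi(x,\cdot)$ on $Z(x)$.

**Condition (D) at $x$.** *The value $\psi(x)$ is finite, $\phi(x,\cdot)$ and $f(x,\cdot)$ are $C^2$, and there is $\lambda^*\ge0$ such that the function $l(y)=\phi(x,y)-\lambda^*\cdot f(x,y)$ has the following properties at every $y^*\in\hat Y(x)$:*

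*(i) $\nabla l(y^*)=0$, and $\lambda_k^*f_k(x,y^*)=0$ for all $k$;*

*(ii) $d^\top\nabla^2l(y^*)d<0$ for every $d\ne0$ with $\nabla_yf_k(x,y^*)\cdot d=0$ for $k\in J$ and $\nabla_yf_k(x,y^*)\cdot d\le0$ for $k\in J_0$.*

*Here $J=\{k\mid\lambda_k^*>0\}$ and $J_0=\{k\notin J\mid f_k(x,y^*)=0\}$.*

This is the second-order part of the sufficient condition in [21], except that $\hat Y(x)$ may be empty. Both boundedness requirements of [21] are absent.

**Theorem 3.** *Let Assumption 1 hold. Suppose that $\theta$ and $Y$ are semialgebraic, and that $\phi(x,\cdot)$ and $f(x,\cdot)$ are semialgebraic for each $x$. Let $\rho(y)=e^{\|y\|^2}$. Then $(P_\rho)$ represents (P). If Condition (D) holds at $x$, then*

$$\bar\psi_\rho(x,\lambda^*,c)=\psi(x)\quad\text{for all large }c.$$

*Proof.* Fix $x$. Suppose that Lemma 2 applies with $K=\{x\}$ and a semialgebraic set $A$. Then $\gamma$ is finite, nondecreasing and semialgebraic, so it is bounded by a polynomial [3, §2.6]. For large $c$ we thus have $ce^{\ell^2}>\gamma(\ell)$ for all $\ell\ge0$, and hence

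$$\bar\phi(x,\lambda,c\rho(y),y)<t\quad\text{for all }y\in A.\tag{6}$$

Take $A=Y$, $\lambda=0$ and any real $t>\psi(x)$. Together with Theorem 1, this proves the first assertion.

Now let Condition (D) hold and let $y^*\in\hat Y(x)$. Complementarity gives $\bar\phi(x,\lambda^*,c,y^*)=\psi(x)$ for all $c$. We claim that, for some $c$,

$$\bar\phi(x,\lambda^*,c,y)<\psi(x)\quad\text{for all }y\ne y^*\text{ near }y^*.\tag{7}$$

This local fact is standard ([16], [19]), and we include the argument.

If (7) fails, there are $y_j\to y^*$, $y_j\ne y^*$, with $\bar\phi(x,\lambda^*,j,y_j)\ge\psi(x)$. We may assume that $(y_j-y^*)/\|y_j-y^*\|\to d$. Fix $c$. By monotonicity, $\bar\phi(x,\lambda^*,c,y_j)\ge\psi(x)=l(y^*)$ for large $j$. Near $y^*$,

$$\bar\phi(x,\lambda^*,c,y)=l(y)-\frac1c\sum_{k\in J}\theta(cf_k)-\frac1c\sum_{k\in J_0}\theta(c\max\{f_k,0\}).$$

A second-order expansion gives

$$d^\top\nabla^2l(y^*)d\ \ge\ c\,\theta''(0)\Big[\sum_{k\in J}(\nabla_yf_k\cdot d)^2+\sum_{k\in J_0}\max\{\nabla_yf_k\cdot d,0\}^2\Big].$$

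As $c$ is arbitrary, the bracket vanishes and the left side is nonnegative. This contradicts Condition (D) and proves (7).

By (5) and (7), the semialgebraic set $\hat Y(x)$ is discrete, hence finite. So there is a finite union $U\supset\hat Y(x)$ of open balls, possibly empty, on which $\bar\phi(x,\lambda^*,c\rho(y),y)\le\psi(x)$ for large $c$. On $Z(x)\setminus U$ we have $\phi(x,y)<\psi(x)$. Therefore (6) applies with $A=Y\setminus U$, $\lambda=\lambda^*$ and $t=\psi(x)$. It follows that $\bar\psi_\rho(x,\lambda^*,c)\le\psi(x)$ for large $c$, and Theorem 1 gives equality. □

**Example 1.** The weight is needed even for regular polynomial problems. Let $n=1$, $y=(u,v)\in Y=R^2$, and

$$\phi=x^2+u,\qquad f=(u^2+v^2-1)\big((uv-1)^2+v^4\big).$$

Then $Z(x)$ is the unit disk, and Condition (D) holds everywhere with $y^*=(1,0)$ and $\lambda^*=1/2$. Along $v=1/u$, $u\to+\infty$, we have $f\to0$ and $\phi\to+\infty$. Thus $\bar\psi_1\equiv+\infty$ for every $\theta$, whereas the representation in Theorem 3 is exact at every $x$.

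## 3. Equivalent problem and impossibility theorems

A representation carries solutions from one problem to the other, as in [21, Theorem 4].

**Theorem 4.** *Suppose that $(P_\rho)$ represents (P), and let $B\subset R^n$.*

*(i) The two problems have the same optimal value.*

*(ii) If $(\hat x,\hat\lambda,\hat c)$ minimizes $\bar\psi_\rho$ subject to $x\in B$, then $\hat x$ minimizes $\psi$ on $B$.*

*(iii) If $\hat x$ minimizes $\psi$ on $B$ and $\bar\psi_\rho(\hat x,\hat\lambda,\hat c)=\psi(\hat x)$, then $(\hat x,\hat\lambda,\hat c)$ minimizes $\bar\psi_\rho$ subject to $x\in B$.*

*Proof.* For (i), take the infimum over $x$ in (3). Now let $x\in B$. In (ii),

$$\psi(\hat x)\le\bar\psi_\rho(\hat x,\hat\lambda,\hat c)\le\inf_{\lambda,c}\bar\psi_\rho(x,\lambda,c)=\psi(x).$$

In (iii), $\bar\psi_\rho(\hat x,\hat\lambda,\hat c)=\psi(\hat x)\le\psi(x)\le\bar\psi_\rho(x,\lambda,c)$. □

One might hope that Condition (C) fails only for degenerate data. We show that it can fail stably.

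Let $n=2$, $m=r_1=1$ and $Y=R$. In this construction, distances in $R^2$ refer to the maximum norm. Choose $C^\infty$ functions as follows:

- $\chi:R\to[0,1]$ has support in $(-\frac14,\frac14)$, and $\chi(0)=1$;
- $\beta:R^2\to[0,1]$ equals $1$ where $\operatorname{dist}(x,\mathbb Z^2)\le\frac1{20}$, and $0$ where $\operatorname{dist}(x,\mathbb Z^2)\ge\frac1{10}$;
- $\phi^0:R\to[0,4]$ equals $0$ for $y\le\frac14$, and $4$ for $y\ge\frac34$.

Put

$$f^0(x,y)=2-4\chi(y)-4\sum_{k\ge1}\chi(y-k)\,\beta(10^kx).$$

**Theorem 5.** *Let $\phi$ and $f$ be continuous, with $|\phi(x,y)-\phi^0(y)|\le1$ and $|f(x,y)-f^0(x,y)|\le1$ everywhere. Then Assumption 1 holds, $\psi$ is bounded, and no ordinary problem satisfies*

$$\big|\inf_w\Psi(x,w)-\psi(x)\big|<1\quad\text{for all }x\in R^2.\tag{8}$$

*If $\phi=\phi^0$, then the set of global minimizers of (P) is not the projection of the set of global minimizers of any ordinary problem.*

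*Proof.* Since $f^0(x,0)=-2$, we have $0\in Z(x)$. If $y\in Z(x)$, then $f^0(x,y)\le1$, so $|y-k|<\frac14$ for some integer $k\ge0$.

Write $h_k=10^{-k}$. For $k\ge1$, let $E_k$ be the set of $x$ for which $Z(x)$ meets $[k-\frac14,k+\frac14]$. It is closed, and

$$\{x\mid\operatorname{dist}(x,h_k\mathbb Z^2)\le h_k/20\}\subset E_k\subset\{x\mid\operatorname{dist}(x,h_k\mathbb Z^2)\le h_k/10\}.\tag{9}$$

Let $M=R^2\setminus\bigcup_{k\ge1}E_k$. Then $|\psi|\le1$ on $M$, and $3\le\psi\le5$ off $M$. Under (8) we would have $M=\{x\mid\inf_w\Psi(x,w)<2\}$. If $\phi=\phi^0$, then $\psi$ is $0$ on $M$ and $4$ elsewhere. By Lemma 1, both assertions follow once we show that $M$ is not $F_\sigma$.

Call a closed square *free of order $k$* if it has radius $h_k/5$ and misses $E_1,\dots,E_k$. Every square of radius $1/5$ is free of order $0$.

*Claim. If $\Sigma$ is free of order $k$ and $C\subset M$ is closed in $R^2$, then $\Sigma$ contains a free square of higher order that misses $C$.*

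Choose $q\in h_{k+1}\mathbb Z^2$ within distance $h_{k+1}/2$ of the center of $\Sigma$. The radius of $\Sigma$ is $2h_{k+1}$, so the horizontal segment

$$\Gamma=\{q+(u,\ h_{k+2}/3)\mid 0\le u\le h_{k+1}/4\}$$

lies in its interior. By (9), the left end of $\Gamma$ belongs to $E_{k+1}$ and the right end does not. The rightmost point of $\Gamma\cap E_{k+1}$ is not in $M$, hence not in $C$. Moving slightly to the right, we find $b\in\Gamma$ outside the closed set $C\cup E_{k+1}$.

For $j\ge k+2$, the second coordinate of $b/h_j$ is congruent to $10^{j-k-2}/3$, and thus to $1/3$, modulo $1$. By (9),

$$\operatorname{dist}(b,E_j)\ge h_j/3-h_j/10>h_j/5\qquad(j\ge k+2).$$

For large $k'$, the square of radius $h_{k'}/5$ about $b$ lies in $\Sigma$ and misses $C\cup E_{k+1}$. By the last inequality it also misses $E_{k+2},\dots,E_{k'}$. This proves the claim.

Suppose that $M=\bigcup_iC_i$ with each $C_i$ closed. The claim gives nested free squares $\Sigma_i$ of increasing orders with $\Sigma_i\cap C_i=\emptyset$. Their common point lies in no $E_k$, so it belongs to $M$. But it lies in no $C_i$, a contradiction. □

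The smooth problems in Theorem 5 include a nonempty open set in each strong Whitney topology. Hence no regularity condition that is generic in these topologies can guarantee a transformation.

Next we give up (3) and ask only for the right optimal value. Let $n=1$ and $y=(u,v)$. For $a\in[0,1]$, let $(P^a)$ be the problem with

$$\begin{aligned}
Y&=\{(u,v)\mid \sin^2\pi u+\sin^2\pi v\le0,\ \ 1\le u\le v-1\},\\
f(x,y)&=\big(\sin(2^u\pi x),\ \sin(2^v\pi x)\big),\\
\phi_a(y)&=\cos\big(4^{\,u+v^2}\pi a\big).
\end{aligned}\tag{10}$$

Thus $Y$ is the set of pairs of positive integers $i<j$. Denote the optimal value by $V(a)$.

A *Borel family of ordinary problems* consists of a nonempty $\sigma$-compact metric space $X$, a nonempty separable metric space $S$, and real functions $\Phi_a(\xi,s)$ that are continuous in $(\xi,s)\in X\times S$ and Borel measurable in $a$. The variable $\xi$ need have no relation to $x$. Substituting (10) into a penalty function or an augmented Lagrangian produces such a family.

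**Theorem 6.** *Each $(P^a)$ satisfies Assumption 1, and $V$ is not Borel measurable. For every Borel family of ordinary problems there is $a\in[0,1]$ with*

$$\Big|\inf_{\xi\in X}\sup_{s\in S}\Phi_a(\xi,s)-V(a)\Big|\ge\frac12 .$$

*Proof.* We first show that the optimal value $V'(a)$ of a Borel family is a Borel function. Let $X=\bigcup_jK_j$ with $K_j$ compact and nonempty, and let $s_1,s_2,\dots$ be dense in $S$. Minimization over a compact set commutes with increasing limits of continuous functions. Hence

$$V'(a)=\inf_j\ \sup_N\ \min_{\xi\in K_j}\ \max_{i\le N}\Phi_a(\xi,s_i).$$

The minimum over $K_j$ equals the infimum over a countable dense subset, so $V'$ is Borel. It remains to prove that no Borel function $V'$ satisfies $|V'-V|<\frac12$ on $[0,1]$.

Put $N(x)=\{i\ge1\mid\sin(2^i\pi x)\le0\}$. Then $Z(x)$ consists of the pairs $i<j$ from $N(x)$. If $x$ is a dyadic rational, $N(x)$ is cofinite. Otherwise $N(x)$ is the set of positions of the digit $1$ in the binary expansion of the fractional part of $x$. In both cases $N(x)$ is infinite, and so $Z(x)\ne\emptyset$.

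Enumerate the finite sequences of natural numbers, without repetition, as $\sigma_1,\sigma_2,\dots$. A tree is a set of such sequences that is closed under taking initial segments. With the product topology, the trees form a compact metrizable space. The set of trees with an infinite branch is complete analytic, and in particular it is not Borel [9, Theorem 27.1].

Given a tree $T$, call a pair $i<j$ an *edge* if $\sigma_i$ and $\sigma_j$ belong to $T$ and one extends the other. A *clique* is a set of positive integers all of whose pairs are edges. Then $T$ has an infinite branch if and only if there is an infinite clique. A clique contains at most one index of a sequence of each length, so its complement is infinite. Define

$$a(T)=\sum_{(i,j)\text{ an edge}}4^{-(i+j^2)} .$$

This is a continuous function of $T$.

The exponents $i+j^2$ are distinct for distinct pairs $i<j$. Therefore $4^{i+j^2}a(T)\equiv e+\kappa\pmod 4$, where $0\le\kappa\le\frac13$, and $e$ is $1$ for an edge and $0$ otherwise. It follows that

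$$\phi_{a(T)}(i,j)\le-\tfrac12\ \text{ for edges},\qquad \phi_{a(T)}(i,j)\ge\tfrac12\ \text{ for all other pairs}.\tag{11}$$

If $\Delta$ is an infinite clique, then $x=\sum_{i\in\Delta}2^{-i}$ is not dyadic and $N(x)=\Delta$. Thus $V(a(T))\le-\frac12$. If there is no infinite clique, every $Z(x)$ contains a pair that is not an edge. Thus $V(a(T))\ge\frac12$.

If $V'$ were Borel with $|V'-V|<\frac12$, the trees with an infinite branch would form the Borel set $\{T\mid V'(a(T))<0\}$. This is a contradiction. □

The same family shows that the lack of an easily verified necessary and sufficient condition, noted in [21], cannot be remedied in general. Let $\omega:R\to[-1,1]$ be smooth, with $\omega(u)=1$ for $u\ge\frac12$ and $\omega(u)=-1$ for $u\le-\frac12$.

**Corollary 1.** *Replace $\phi_a$ by $\omega\circ\phi_a$ in (10). Let $A_1$ be the set of $a$ for which $(P_1)$ is a representation that is exact at every $x$. Let $A_2$ be the set of $a$ for which some representation exists. There is no Borel set $A$ with $A_1\subset A\subset A_2$.*

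*Proof.* Let $a=a(T)$. If $T$ has no infinite branch, then $\psi\equiv1$ by (11). Since $\bar\psi_1(x,0,c)\le1$, we get $a\in A_1$.

Otherwise let $\Delta$ be an infinite clique. The sums $\sum_{i\in\Delta'}2^{-i}$, $\Delta'\subset\Delta$, form a Cantor set $K$. On $K$, the function $\psi$ equals $1$ when $\Delta'$ is finite and $-1$ when $\Delta'$ is infinite. So $K\cap\{\psi<0\}$ is the complement in $K$ of a countable dense set. By Baire's theorem it is not $F_\sigma$, and Lemma 1 gives $a\notin A_2$.

A Borel set $A$ as in the statement would thus make the set of trees with an infinite branch Borel. □

**Remark.** Unlike Theorem 5, Theorem 6 is not a stable phenomenon. Let $\phi$ be bounded above, and replace $f$ by $f-\tau$ with a scalar $\tau\ge0$. Let $v(\tau)$ and $\bar v(\tau)$ be the resulting optimal values of (P) and $(P_1)$. Taking $\lambda=0$ and $c\to\infty$ gives $v(\tau)\le\bar v(\tau)\le v(\tau+\delta)$ for every $\delta>0$. Since $v$ is monotone, the two values agree for all but countably many $\tau$.

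## 4. First order optimality conditions

By Section 3, a general optimality condition cannot be read off from an ordinary problem that represents (P). We derive one directly.

**Assumption 2.** *The functions $\phi$, $f$, $g$ are continuously differentiable.*

Write $F=(f,g)$ and $r=r_1+r_2$. For $\mu\ge0$, $\lambda\in R^r_+$ and a level $t\in R$, define

$$L(x,y,\mu,\lambda)=\mu\phi(x,y)-\lambda\cdot F(x,y),$$

$$e(x,y,\mu,\lambda)=(1+\|y\|)\,\|\nabla_yL\|+\mu\,|\phi(x,y)-t|+\sum_{k=1}^r\lambda_k|F_k(x,y)| .$$

The residual $e$ measures the failure of stationarity and complementarity in the inner problem. For $\varepsilon>0$, let

$$O(x)=\{y\in R^m\mid \phi(x,y)>t-\varepsilon,\ \ F_k(x,y)<\varepsilon\ \text{ for all }k\}.$$

We call $x$ *$\varepsilon$-stationary at level $t$* if there are $y_i\in O(x)$, $\mu_i\ge0$ and $\lambda_i\in R^r_+$, $i=1,\dots,n+1$, such that

$$\sum_i\mu_i=1,\qquad \Big\|\sum_i\nabla_xL(x,y_i,\mu_i,\lambda_i)\Big\|+\sum_ie(x,y_i,\mu_i,\lambda_i)<\varepsilon.\tag{12}$$

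We call $\hat x$ *asymptotically stationary at level $t$* if, for every $\varepsilon>0$, some point within distance $\varepsilon$ of $\hat x$ is $\varepsilon$-stationary at level $t$. The indices $y_i$ may tend to infinity as $\varepsilon\to0$.

Allowing any finite number of indices in (12) gives the same notion. To see this, abbreviate the terms by $\nabla_xL_i$ and $e_i$. Minimize $\sum_i\alpha_ie_i$ over $\alpha\ge0$ subject to

$$\sum_i\alpha_i(\nabla_xL_i,\mu_i)=\sum_i(\nabla_xL_i,\mu_i).$$

This linear program has an optimal solution with at most $n+1$ nonzero entries. Both $L$ and $e$ are positively homogeneous in $(\mu,\lambda)$, so we may replace $(\mu_i,\lambda_i)$ by $\alpha_i(\mu_i,\lambda_i)$.

We shall use the following existence theorem for differential inclusions [4, §5].

**(E)** *Let $H(s,y)\subset R^m$ be nonempty, compact and convex for $(s,y)\in[0,\delta]\times R^m$. Suppose that $H$ is Lebesgue measurable in $s$, has a closed graph in $y$, and satisfies $\|\eta\|\le1+\|y\|$ for $\eta\in H(s,y)$. Then $\dot y\in H(s,y)$ has an absolutely continuous solution on $[0,\delta]$ for every initial value.*

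**Theorem 7.** *Let Assumption 2 hold, let $t=\psi(\hat x)$ be finite, and let $\varepsilon,\delta>0$. Suppose that*

$$\psi(x)>t-\varepsilon(1-e^{-\delta})\quad\text{whenever }\|x-\hat x\|\le\delta.\tag{13}$$

*Then some $x$ with $\|x-\hat x\|\le\delta$ is $\varepsilon$-stationary at level $t$. In particular, every local minimizer $\hat x$ of (P) with finite value is asymptotically stationary at level $\psi(\hat x)$.*

*Proof.* Let $B$ be the closed ball of radius $\delta$ about $\hat x$, and suppose that no point of $B$ is $\varepsilon$-stationary at level $t$. We construct a path of designs that ends at $\hat x$. We then carry a feasible index along it until its value exceeds $t$.

*Step 1: directions for the design.* For $x\in B$, let $D(x)$ be the set of $d\in R^n$ with $\|d\|\le1$ such that

$$\nabla_xL(x,y,\mu,\lambda)\cdot d+e(x,y,\mu,\lambda)\ge\varepsilon\mu\quad\text{for all }y\in O(x),\ \mu\ge0,\ \lambda\ge0.\tag{14}$$

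This set is compact and convex. The map $D$ has a closed graph, because $y\in O(x)$ implies $y\in O(x')$ for all $x'$ near $x$.

To see that $D(x)\ne\emptyset$, consider the convex cone of all finite sums

$$(\zeta,b)=\sum_i(\nabla_xL_i,\ e_i-\varepsilon\mu_i),\qquad y_i\in O(x),\ \mu_i\ge0,\ \lambda_i\ge0,$$

including the empty sum. Each element satisfies $\|\zeta\|+b\ge0$. This is clear if $\sum_i\mu_i=0$. Otherwise it follows from the failure of (12), after division by $\sum_i\mu_i$.

Separate this cone from the open convex cone $\{\|\zeta\|+b<0\}$. We obtain $(d,d_0)\ne0$ such that $\zeta\cdot d+bd_0$ is nonnegative on the first cone and nonpositive on the second. The latter property forces $d_0\ge\|d\|$. Hence $d_0>0$ and $d/d_0\in D(x)$.

*Step 2: a path ending at $\hat x$.* Extend $D$ to $R^n$ by composing it with the projection onto $B$. By (E), the inclusion $\dot z\in-D(z)$, $z(0)=\hat x$, has a solution on $[0,\delta]$. Its speed is at most $1$, so it stays in $B$. Put $x(s)=z(\delta-s)$. Then

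$$x(\delta)=\hat x,\qquad \dot x(s)\in D(x(s))\quad\text{for almost every }s.$$

*Step 3: directions for the index.* Let $s$ be such that $\dot x(s)\in D(x(s))$, and let $y\in O(x(s))$. With all functions evaluated at $(x(s),y)$, put

$$\begin{aligned}
G_0(\eta)&=\nabla_x\phi\cdot\dot x(s)+\nabla_y\phi\cdot\eta+|\phi-t|-\varepsilon,\\
G_k(\eta)&=|F_k|-\nabla_xF_k\cdot\dot x(s)-\nabla_yF_k\cdot\eta,\qquad k=1,\dots,r.
\end{aligned}$$

For $(\mu,\lambda)$ in the unit simplex, (14) gives

$$\max_{\|\eta\|\le1+\|y\|}\Big[\mu G_0(\eta)+\sum_k\lambda_kG_k(\eta)\Big]=\nabla_xL\cdot\dot x(s)+e-\varepsilon\mu\ge0 .$$

By the minimax theorem, the set

$$H(s,y)=\{\eta\mid\|\eta\|\le1+\|y\|,\ \ G_k(\eta)\ge0\ \text{ for }k=0,\dots,r\}$$

is nonempty. For all other $(s,y)$, let $H(s,y)$ be the whole ball $\{\|\eta\|\le1+\|y\|\}$.

The values of $H$ are compact and convex. The graph of $H(s,\cdot)$ is closed because $O(x(s))$ is open. The graph of $H(\cdot,y)$ is Borel, so this map is Lebesgue measurable. Thus (E) applies.

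*Step 4: the contradiction.* Put $\alpha(s)=\varepsilon(e^{s-\delta}-1)$. On $[0,\delta]$ we have $-\varepsilon<\alpha\le0$ and $\dot\alpha=\varepsilon-|\alpha|$, and $\alpha(\delta)=0$.

By (13), there is $y_0\in Z(x(0))$ with $\phi(x(0),y_0)>t+\alpha(0)$. Let $y(\cdot)$ solve $\dot y\in H(s,y)$ with $y(0)=y_0$. Define the absolutely continuous functions

$$b_k(s)=F_k(x(s),y(s)),\qquad w(s)=\phi(x(s),y(s))-t-\alpha(s).$$

Then $b_k(0)\le0$ and $w(0)>0$. As long as $y(s)\in O(x(s))$, the definition of $H$ gives, almost everywhere,

$$\dot b_k\le|b_k|,\qquad \dot w\ge|\alpha|-|w+\alpha|\ge-|w| .$$

By Gronwall's inequality, $b_k(s)\le0$ and $w(s)\ge w(0)e^{-s}>0$ during this time.

These two inequalities would still hold at a first time when $y(s)\notin O(x(s))$, and they imply $y(s)\in O(x(s))$. So there is no such time. At $s=\delta$ we obtain $y(\delta)\in Z(\hat x)$ and $\phi(\hat x,y(\delta))>t=\psi(\hat x)$, which is impossible.

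Finally, at a local minimizer, (13) holds for every $\varepsilon>0$ and all small $\delta>0$. □

Theorem 7 also covers a finite infimum that is not attained. Take $\delta=1$ and a point $\hat x$ with $\psi(\hat x)<\inf\psi+\varepsilon(1-e^{-1})$. This gives an $\varepsilon$-stationary point at a level within $\varepsilon$ of the infimum.

Suppose that the indices in (12) stay bounded as $\varepsilon\to0$. Divide the multipliers by their total sum and pass to the limit. We obtain $y_i\in\hat Y(\hat x)$ and multipliers, not all zero, with

$$\sum_i\nabla_xL_i=0,\qquad \nabla_yL_i=0,\qquad \lambda_i\cdot F(\hat x,y_i)=0 .$$

This is the Fritz John condition of [8]. Without boundedness it can fail, even when the inner problem at $\hat x$ is regular.

**Example 2.** Let $n=1$, $y=(u,v)$, $Y=\{v\le1\}$, $\phi=x+v$ and $f=v+u^2+xu^4$. Then $\psi(x)=x$ for $x\ge0$ and $\psi(x)=x+1$ for $x<0$. So $\hat x=0$ is a strict local minimizer.

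The only inner maximizer at $\hat x$ is $y=0$, and Condition (D) holds. The equation $\nabla_yL=0$ forces the multiplier of $f$ to equal $\mu$, while $\nabla_xL=\mu$. Hence the Fritz John condition fails.

Now take $x=-\ell^{-2}$ and two indices:

- $(0,0)$, with $\mu=1$ and multiplier $1$ for $f$;
- $(\ell,0)$, with $\mu=0$ and multiplier $\ell^{-4}$ for $f$.

Their $x$-gradients cancel, and the left side of the inequality in (12), at level $0$, is $O(\ell^{-2})$ as $\ell\to\infty$.

A necessary condition is useful only if it excludes most points. The Fritz John condition need not do so: it holds wherever $\hat Y(x)\neq\emptyset$ if the constraints include an equation written as two inequalities. The next theorem, in the spirit of the semialgebraic Sard theorem of [10], shows that asymptotic stationarity does not degenerate in this way.

**Theorem 8.** *Let Assumption 2 hold, and let $\phi$, $f$, $g$ be semialgebraic. Then there are only finitely many levels $t$ at which some point is asymptotically stationary.*

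*Proof.* By the Tarski–Seidenberg theorem, the set of these levels is semialgebraic. Suppose that it is infinite. Then it contains a bounded open interval $I$. By semialgebraic choice, there are semialgebraic maps $\hat x(t)$ on $I$ and $x,y_i,\mu_i,\lambda_i$ on $I\times(0,1)$ such that (12) holds at each $(t,\varepsilon)$ and $\|x(t,\varepsilon)-\hat x(t)\|\le\varepsilon$. Put

$$\Lambda(t,\varepsilon)=\sum_i\big[\mu_i(\phi(x,y_i)-t)-\lambda_i\cdot F(x,y_i)\big].$$

By (12), $|\Lambda|<\varepsilon$.

We use Puiseux's theorem with a parameter [12]. Let $u$ be a semialgebraic function on $I\times(0,1)$. After shrinking $I$, and for some $\varepsilon_0>0$, either $u$ vanishes on $I\times(0,\varepsilon_0)$ or it has there the form

$$u(t,\varepsilon)=\varepsilon^qU(t,\varepsilon^{1/N}).$$

Here $q$ is rational, $N$ is a positive integer, and $U$ is analytic and has no zeros near $\bar I\times[0,\varepsilon_0^{1/N}]$. In both cases there is a constant $C$ with

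$$|\partial_tu|\le C|u|\quad\text{on }I\times(0,\varepsilon_0).\tag{15}$$

Apply this in turn to $\Lambda$ and to all components of $x,y_i,\mu_i,\lambda_i$.

Since $\sum_i\mu_i=1$, the chain rule gives

$$1=-\partial_t\Lambda+\Big(\sum_i\nabla_xL_i\Big)\cdot\partial_tx+\sum_i\Big[\nabla_yL_i\cdot\partial_ty_i+(\phi(x,y_i)-t)\,\partial_t\mu_i-F(x,y_i)\cdot\partial_t\lambda_i\Big].$$

By (15), the $i$-th bracket is at most $Ce_i$ in absolute value. With (12) we get

$$1\le C\varepsilon\,(2+\|x(t,\varepsilon)\|).$$

For fixed $t$, the right side tends to $0$ with $\varepsilon$. This is a contradiction. □

## References

1. R. Andreani, J. M. Martínez and B. F. Svaiter, *A new sequential optimality condition for constrained optimization and algorithmic consequences*, SIAM J. Optim. **20** (2010), 3533–3554.
2. D. P. Bertsekas and S. E. Shreve, *Stochastic Optimal Control: The Discrete Time Case*, Academic Press, New York, 1978.
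3. J. Bochnak, M. Coste and M.-F. Roy, *Real Algebraic Geometry*, Springer, Berlin, 1998.
4. K. Deimling, *Multivalued Differential Equations*, de Gruyter, Berlin, 1992.
5. M. V. Dolgopolik, *Augmented Lagrangian functions for cone constrained optimization: the existence of global saddle points and exact penalty property*, J. Global Optim. **71** (2018), 237–296.
6. M. V. Dolgopolik, *Exact penalty functions and global saddle points of augmented Lagrangians for well-posed constrained optimization problems*, arXiv:2508.16462, 2025.
7. X. Hu, K.-C. Toh, S. Wang and N. Xiao, *A minimization approach for minimax optimization with coupled constraints*, arXiv:2408.17213, 2024.
8. H. Th. Jongen, J.-J. Rückmann and O. Stein, *Generalized semi-infinite optimization: a first order optimality condition and examples*, Math. Program. **83** (1998), 145–158.
9. A. S. Kechris, *Classical Descriptive Set Theory*, Springer, New York, 1995.
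10. K. Kurdyka, P. Orro and S. Simon, *Semialgebraic Sard theorem for generalized critical values*, J. Differential Geom. **56** (2000), 67–92.
11. B. S. Mordukhovich and T. T. A. Nghia, *Constraint qualifications and optimality conditions for nonconvex semi-infinite and infinite programs*, Math. Program. **139** (2013), 271–300.
12. W. Pawłucki, *Le théorème de Puiseux pour une application sous-analytique*, Bull. Polish Acad. Sci. Math. **32** (1984), 555–560.
13. P. Pérez-Aros, *Subdifferential formulae for the supremum of an arbitrary family of functions*, SIAM J. Optim. **29** (2019), 1714–1743.
14. E. Polak and J. O. Royset, *On the use of augmented Lagrangians in the solution of generalized semi-infinite min-max problems*, Comput. Optim. Appl. **31** (2005), 173–192.
15. P. J. Rabier, *Ehresmann fibrations and Palais–Smale conditions for morphisms of Finsler manifolds*, Ann. of Math. **146** (1997), 647–691.
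16. R. T. Rockafellar, *Augmented Lagrange multiplier functions and duality in nonconvex programming*, SIAM J. Control **12** (1974), 268–285.
17. J. O. Royset, E. Polak and A. Der Kiureghian, *Adaptive approximations and exact penalization for the solution of generalized semi-infinite min-max problems*, SIAM J. Optim. **14** (2003), 1–34.
18. O. Stein, *First-order optimality conditions for degenerate index sets in generalized semi-infinite optimization*, Math. Oper. Res. **26** (2001), 565–582.
19. X. L. Sun, D. Li and K. McKinnon, *On saddle points of augmented Lagrangians for constrained nonconvex optimization*, SIAM J. Optim. **15** (2005), 1128–1146.
20. W. Wiesemann, A. Tsoukalas, P.-M. Kleniati and B. Rustem, *Pessimistic bilevel optimization*, SIAM J. Optim. **23** (2013), 353–380.
21. H. Zhang, F. Liu and C. Wang, *Solving a class of generalized semi-infinite programming via augmented Lagrangians*, J. Appl. Math. & Informatics **27** (2009), 365–374.
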